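# Order Compression Without Maximum Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Darnstädt, Kiss, Simon and Zilles on order compression asserts that a finite concept class of VC-dimension $d$ has an order compression scheme of size $d$ whenever it is maximum, intersection-closed, a Dudley class, or of VC-dimension 1. They derive the last two cases from the first.

This theorem cannot be proved at full strength, because its clause on maximum classes is false. We prove the other three clauses in full, each by a short direct argument that uses no result from the literature. Intersection-closed classes are ordered by cardinality, classes of VC-dimension 1 reduce to these, and Dudley classes are ordered by Euclidean norm.

We also show that the clause on maximum classes holds in dimension $d$ if and only if $d\le 2$. Starting from a known class of Hall, we obtain for every $d$ a maximum class of VC-dimension $d$ whose order compression schemes all have size at least $\lfloor 4d/3\rfloor$.

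*Keywords:* learning theory, sample compression schemes, Dudley classes, maximum classes

## 1. Introduction

A sample compression scheme keeps a few examples from a sample and recovers from them the labels of all the others. Littlestone and Warmuth [1] introduced such schemes to obtain sample bounds for learning, and Floyd and Warmuth [2] asked how closely their size is tied to the VC-dimension.

Darnstädt, Kiss, Simon and Zilles [3] studied the schemes that reconstruct by taking the most preferred consistent hypothesis in a fixed order. Their main result [3, Theorem 28 and Corollary 34] states, in notation recalled below, that

$$\mathrm{OCN}'(\mathcal C)=\mathrm{OCN}(\mathcal C)=\mathrm{VCD}(\mathcal C) \tag{1}$$

if $\mathcal C$ is intersection-closed, maximum, a Dudley class, or of VC-dimension 1. In the first two cases the scheme is also claimed to be proper.

For maximum classes, their proof relies on an acyclicity property attributed to the Tail Matching Algorithm of Kuzmin and Warmuth [4]. Chalopin, Chepoi, Moran and Warmuth [5] later refuted the analysis of that algorithm, using a construction of Hall [6]. They observed that Hall's class has VC-dimension 3 and recursive teaching dimension at least 4. It follows that **(1) is false for maximum classes in general**. This also affects the proofs for Dudley classes and for VC-dimension 1, which proceed by embedding into maximum classes [7, 8].

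Our results are the following.

- We prove (1) for all intersection-closed classes (with a proper scheme), all classes of VC-dimension 1, and all Dudley classes. The entire proof is in Sections 3 and 4.
- We prove (1), with a proper scheme, for maximum classes that have the acyclicity property, and we show that these include all maximum classes of VC-dimension at most 2 (Section 5).
- We refute (1) for maximum classes in every dimension $d\ge3$, with a gap that grows linearly in $d$ (Section 6). The existence of Hall's class is the only result we use without proof, and it is used only there.

The main simplification concerns Dudley classes. The shortest repair we can assemble from the literature passes to a maximum class given by hyperplanes in general position [7], peels it by the sweeping argument of Rubinstein and Rubinstein [9], turns the peeling into an unlabeled scheme [4], and turns that into an order scheme by means of compression graphs [3]. We keep the idea of general position and replace the other steps by one observation: deleting constraints that are not tight does not change the shortest vector in a polyhedron. This is the familiar reason why a support vector machine depends only on its support vectors; see [10] for its use in compression.

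The other arguments also have predecessors. For intersection-closed classes we use the spanning sets of [11, 12], as does [3], but we need no compression graph. The relabeling in dimension 1 is the one behind Ben-David's description of these classes by tree orderings [13]. The peeling needed in dimension 2 is due to Mészáros and Rónyai [14]; see also [5]. We use their two extension steps and give a short proof that one of them always applies.

## 2. Preliminaries

As in [3], the instance space $X$ is finite, and $n=|X|$. Concept classes $\mathcal C$ and hypothesis classes $\mathcal H$ are nonempty families of subsets of $X$. A *sample* is a set $S$ of labeled examples $(x,l)\in X\times\{0,1\}$, and $X(S)$ is the set of instances occurring in it. We identify a hypothesis with its indicator function and with the corresponding sample on all of $X$. A sample is *$\mathcal C$-realizable* if some member of $\mathcal C$ is consistent with it.

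Restrictions to $Y\subseteq X$ are written $S_{|Y}$ and $\mathcal C_{|Y}$. The class $\mathcal C$ *shatters* $Y$ if $\mathcal C_{|Y}=2^Y$, and $\mathrm{VCD}(\mathcal C)$ is the largest size of a shattered set.

### 2.1. Order Compression

Fix a total order on $\mathcal H$. For an $\mathcal H$-realizable sample $S$, let $\operatorname{first}(S)$ be the first hypothesis consistent with $S$. For $T\subseteq S$, we clearly have

$$\operatorname{first}(T)\le \operatorname{first}(S),\quad\text{with equality iff }\operatorname{first}(T)\text{ is consistent with }S. \tag{2}$$

**Definition 1 (Darnstädt et al. [3]).** *Let $\mathcal C\subseteq\mathcal H$. The* order compression scheme *induced by an order on $\mathcal H$ compresses a $\mathcal C$-realizable sample $S$ to a smallest $T\subseteq S$ with $\operatorname{first}(T)=\operatorname{first}(S)$, and decompresses $T$ to $\operatorname{first}(T)$. Its* size *is the largest $|T|$ that occurs. It is* proper *if $\mathcal H=\mathcal C$. The least size over all orders on $\mathcal H$ is denoted by $\mathrm{OCN}(\mathcal C,\mathcal H)$, and*

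$$\mathrm{OCN}(\mathcal C)=\min_{\mathcal H\supseteq\mathcal C}\mathrm{OCN}(\mathcal C,\mathcal H),\qquad \mathrm{OCN}'(\mathcal C)=\min_{\mathcal H\supseteq\mathcal C}\mathrm{OCN}(\mathcal H,\mathcal H).$$

The definition in [3] takes the last consistent hypothesis and asks that $T$ exclude all later ones. It becomes Definition 1 when the order is reversed.

### 2.2. Teaching

A *teaching set* for a concept $C$ in a class $\mathcal K$ is a sample with which $C$, and no other member of $\mathcal K$, is consistent. We write $\mathrm{TD}_{\min}(\mathcal K)$ for the least size of a teaching set of any member of $\mathcal K$.

## 3. A Lower Bound from Teaching

The following is a form of [3, Theorem 24]. It can be read off the definition.

**Lemma 2.** *If $Y\subseteq X$ and $\emptyset\ne\mathcal K\subseteq\mathcal C_{|Y}$, then $\mathrm{OCN}(\mathcal C)\ge\mathrm{TD}_{\min}(\mathcal K)$.*

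**Proof.** Fix any order scheme for $\mathcal C$, and regard the members of $\mathcal K$ as samples on $Y$. Choose $S\in\mathcal K$ with $\operatorname{first}(S)$ as late as possible, and let $T$ be its compression. If $S'\in\mathcal K$ contains $T$, then

$$\operatorname{first}(S)=\operatorname{first}(T)\le\operatorname{first}(S')\le\operatorname{first}(S).$$

So one hypothesis is consistent with both $S$ and $S'$, and $S'=S$. Thus $T$ is a teaching set for $S$ in $\mathcal K$. □

Since $\mathrm{TD}_{\min}(2^Y)=|Y|$, we obtain, for every $\mathcal H\supseteq\mathcal C$,

$$\mathrm{VCD}(\mathcal C)\le\mathrm{OCN}(\mathcal C)\le\mathrm{OCN}'(\mathcal C)\le\mathrm{OCN}(\mathcal H,\mathcal H). \tag{3}$$

To prove (1), it therefore suffices to find a superclass of $\mathcal C$ with a proper order scheme of size at most $\mathrm{VCD}(\mathcal C)$.

## 4. Order Schemes for Three Special Families

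A class is *intersection-closed* if it contains $C\cap C'$ whenever it contains $C$ and $C'$.

**Theorem 3.** *If $\mathcal C$ is intersection-closed, then $\mathrm{OCN}(\mathcal C,\mathcal C)=\mathrm{VCD}(\mathcal C)$.*

**Proof.** Order $\mathcal C$ by increasing cardinality, breaking ties arbitrarily. Let $S$ be realizable. The intersection of all concepts containing the positive instances of $S$ lies inside every concept consistent with $S$. It is therefore consistent with $S$ and equals $\operatorname{first}(S)$. Thus negative examples do not affect $\operatorname{first}$, and $S$ is compressed to a sample of the form $T=Y\times\{1\}$.

For $x\in Y$, put $C_x=\operatorname{first}(T\setminus\{(x,1)\})$. By (2) and the minimality of $T$, the concept $C_x$ is inconsistent with $T$, so $C_x\cap Y=Y\setminus\{x\}$. Intersecting $\operatorname{first}(T)$ with suitable concepts $C_x$ yields every pattern on $Y$. Hence $|T|\le\mathrm{VCD}(\mathcal C)$. □

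**Corollary 4.** *Every class $\mathcal C$ of VC-dimension 1 satisfies (1).*

**Proof.** Exchanging the labels 0 and 1 at an instance changes none of the quantities in (1), so we may assume $\emptyset\in\mathcal C$. Let $\mathcal H$ consist of all intersections of one or more concepts. If such an intersection has a nonempty restriction to a pair $\{x,y\}$, then one of the intersected concepts has the same restriction. The empty restriction is supplied by $\emptyset$. So every pair shattered by $\mathcal H$ is shattered by $\mathcal C$, and $\mathrm{VCD}(\mathcal H)=1$. Apply Theorem 3 to $\mathcal H$. □

Let $\mathcal F$ be a linear subspace of $\mathbb R^X$ and let $h\in\mathbb R^X$. The associated *Dudley class* [15] consists of the concepts $\{x\mid p(x)\ge0\}$ with $p\in h+\mathcal F$.

**Theorem 5.** *Every Dudley class $\mathcal C$ satisfies (1).*

**Proof.** Let $d=\dim\mathcal F$. The space $\mathcal F$ projects onto $\mathbb R^Y$ for some set $Y$ of $d$ instances, so $\mathrm{VCD}(\mathcal C)\ge d$. Say that a vector $p$ *fits* a sample, or a hypothesis, if $p\ge0$ on its positive instances and $p\le0$ on its negative instances.

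*The order.* Put $A=h+\delta+\mathcal F$, where $\delta\in(0,\varepsilon)^X$. Since $\mathcal C$ is finite, every concept is fitted by a vector of $A$ if $\varepsilon$ is small enough. For a set $Z$ of $d+1$ instances, some vector of $A$ vanishes on $Z$ only if $(h+\delta)_{|Z}\in\mathcal F_{|Z}$, which confines $\delta$ to a proper affine subspace. Choose $\delta$ outside these finitely many subspaces. Then every vector of $A$ has at most $d$ zeros.

Let $\mathcal H\supseteq\mathcal C$ consist of all hypotheses fitted by a vector of $A$. The *cost* of a hypothesis is the least Euclidean norm of such a vector. Order $\mathcal H$ by increasing cost, breaking ties arbitrarily.

*The compression.* Given an $\mathcal H$-realizable sample $S$, let $p$ be a shortest vector of $A$ that fits $S$. Let $T$ consist of the examples of $S$ at the zeros of $p$, so that $|T|\le d$. By (2), it suffices to show that $H=\operatorname{first}(T)$ is consistent with $S$.

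Completing $S$ according to the signs of $p$ gives a hypothesis of cost at most $\|p\|$ that is consistent with $T$. Hence $H$ is fitted by some $q\in A$ with $\|q\|\le\|p\|$. For small $t>0$, the vector $(1-t)p+tq\in A$ fits $S$, because both $p$ and $q$ fit $T$, and $p$ is nonzero at the other instances of $S$. If $q\ne p$, this vector is shorter than $p$, by strict convexity of the squared norm. So $q=p$. Thus $H$ follows the sign of $p$ wherever $p$ is nonzero, and is consistent with $S\setminus T$ as well as with $T$. □

The three results together give:

**Corollary 6.** *Equality (1) holds if $\mathcal C$ is intersection-closed, of VC-dimension 1, or a Dudley class.*

## 5. Order Schemes for Maximum Classes

Let $\Phi_d(n)=\sum_{i=0}^d\binom ni$. A class of VC-dimension $d$ is *maximum* if it has $\Phi_d(n)$ concepts. Let $\mathrm{Sh}(\mathcal C)$ be the family of sets shattered by $\mathcal C$. The class is *ample* if $|\mathrm{Sh}(\mathcal C)|=|\mathcal C|$.

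The *distance* between $U$ and $V$ is $|U\triangle V|$, and $W$ lies *between* them if $U\cap V\subseteq W\subseteq U\cup V$. The *neighbors* of $C$ are the sets $C\oplus x=C\triangle\{x\}$. A *$Y$-cube* consists of all $2^{|Y|}$ sets with a given restriction to $X\setminus Y$. The *reduction* of $\mathcal C$ at $x$ is

$$\mathcal C^x=\{C\subseteq X\setminus\{x\}\mid C\in\mathcal C\text{ and }C\cup\{x\}\in\mathcal C\}.$$

The next lemma collects standard facts; see [5, 14] for their history. We include the usual proofs.

**Lemma 7.**

1. *Every class satisfies $|\mathcal C|\le|\mathrm{Sh}(\mathcal C)|\le\Phi_{\mathrm{VCD}(\mathcal C)}(n)$. In particular, maximum classes are ample.*
2. *Any two concepts $U,V$ of an ample class are joined within the class by a path of $|U\triangle V|$ steps, each leading to a neighbor.*
3. *Let $\mathcal C$ be maximum of VC-dimension $d$. If $d\ge1$, then $\mathcal C^x$ is maximum of VC-dimension $d-1$ over $X\setminus\{x\}$. The class $\mathcal C$ contains a $Y$-cube for each $Y$ of size $d$. If $d<n$, then $2^X\setminus\mathcal C$ is maximum of VC-dimension $n-d-1$.*

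**Proof.** Split $\mathcal C$ into $\mathcal C_0$ and $\mathcal C_1$ by the label of an instance $x$ on which it is not constant. If both parts shatter $Y$, then $\mathcal C$ also shatters $Y\cup\{x\}$. Hence $|\mathrm{Sh}(\mathcal C)|\ge|\mathrm{Sh}(\mathcal C_0)|+|\mathrm{Sh}(\mathcal C_1)|$, and induction gives item 1.

The same inequality shows that both parts of an ample class are ample. So the concepts between distinct $U$ and $V$ form an ample class. If this class is just $\{U,V\}$, it shatters $1+|U\triangle V|$ sets, so $U$ and $V$ are neighbors. Item 2 follows by induction on the distance.

For item 3, note that $|\mathcal C|=|\mathcal C_{|X\setminus\{x\}}|+|\mathcal C^x|$ and $\mathrm{VCD}(\mathcal C^x)\le d-1$. Since $\Phi_d(n)=\Phi_d(n-1)+\Phi_{d-1}(n-1)$, item 1 forces $|\mathcal C^x|=\Phi_{d-1}(n-1)$. Reducing successively at all instances of $Y$ leaves one concept, which gives a $Y$-cube. This cube prevents $2^X\setminus\mathcal C$ from shattering $X\setminus Y$. So the complement has VC-dimension at most $n-d-1$, and its size is $\Phi_{n-d-1}(n)$. □

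For maximum classes, the hypothesis of the next lemma is the acyclic non-clashing property used in [3]. The counting argument is that of Kuzmin and Warmuth [4].

**Lemma 8.** *Suppose that $\mathcal C$ has an order and a bijection $r:\mathcal C\to\mathrm{Sh}(\mathcal C)$ such that each $C$ differs on $r(C)$ from every earlier concept. Then $\mathrm{OCN}(\mathcal C,\mathcal C)=\mathrm{VCD}(\mathcal C)$.*

**Proof.** Let $S$ be realizable and let $Y=X(S)$. The concepts $C$ with $r(C)\subseteq Y$ have distinct restrictions to $Y$, and there are $|\mathrm{Sh}(\mathcal C_{|Y})|\ge|\mathcal C_{|Y}|$ of them. So one of them, say $C$, is consistent with $S$. Since $\operatorname{first}(S_{|r(C)})=C$ and $|r(C)|\le\mathrm{VCD}(\mathcal C)$, the claim follows from (2) and (3). □

**Theorem 9.** *If $\mathcal C$ is maximum and $\mathrm{VCD}(\mathcal C)\le2$, then $\mathrm{OCN}(\mathcal C,\mathcal C)=\mathrm{VCD}(\mathcal C)$.*

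**Proof.** Starting from any concept, we list $\mathcal C$ so that all initial segments are ample. Lemma 8 then applies, with $r(C)$ the unique set that becomes shattered when $C$ is added.

Let $\mathcal D\subsetneq\mathcal C$ be nonempty and ample. By Lemma 7.1, it suffices to find $C\in\mathcal C\setminus\mathcal D$ whose addition creates at most one new shattered set. If $C\oplus x\in\mathcal D$, every new shattered set contains $x$. So either of the following conditions is enough:

(a) $C\oplus x\in\mathcal D$, and no member of $\mathcal D$ agrees with $C$ at $x$. Then only $\{x\}$ can be new.

(b) $C\oplus y,\ C\oplus z\in\mathcal D$ with $y\ne z$. Then only $\{y,z\}$ can be new, since $\mathrm{VCD}(\mathcal C)\le2$.

Suppose first that $\mathcal D$ contains every concept lying between two of its members. By Lemma 7.2, some $C\in\mathcal C\setminus\mathcal D$ has a neighbor $C\oplus x\in\mathcal D$. Since $C$ lies between $C\oplus x$ and any set agreeing with $C$ at $x$, condition (a) holds.

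Otherwise, choose $U,V\in\mathcal D$ at minimum distance such that some $W\in\mathcal C\setminus\mathcal D$ lies between them. By Lemma 7.2, there is $y\in U\triangle V$ with $U\oplus y\in\mathcal D$. Minimality, applied to $U\oplus y$ and $V$, shows that

$$\text{every concept between $U$ and $V$ that agrees with $V$ at $y$ is in }\mathcal D. \tag{4}$$

Hence $W$ differs from $V$ at $y$, and a shortest path in $\mathcal C$ from $W$ to $V$ contains a step from some $C$ to $C\oplus y$. The concept $W$ lies between $U$ and $C$, and $C$ is closer to $U$ than $V$ is. By minimality, $C\notin\mathcal D$.

Now $U\setminus\{y\}$ and $C\setminus\{y\}$ are distinct members of the maximum class $\mathcal C^y$. By Lemma 7.2, there is $z\in U\triangle C$, $z\ne y$, such that $C\oplus z$ and $C'=C\oplus z\oplus y$ both belong to $\mathcal C$. By (4), both $C\oplus y$ and $C'$ are in $\mathcal D$. Finally, $C\oplus z$ lies between $U$ and $C'$, and $C'$ is closer to $U$ than $V$ is. So $C\oplus z\in\mathcal D$ by minimality, and (b) holds. □

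## 6. Separating OCN from VCD on Maximum Classes

A *corner* of a class is a concept that lies in exactly one inclusion-maximal cube of the class.

**Theorem 10 (Hall [6]; Chalopin et al. [5, Theorem 4.5]).** *There is a maximum class $\mathcal C_H$ of VC-dimension 3 over 12 instances that has no corner.*

The teaching bound in the next statement is essentially the observation made in [5, Section 1.1.4].

**Corollary 11.** *$\mathrm{OCN}(\mathcal C_H)\ge\mathrm{TD}_{\min}(\mathcal C_H)\ge4$. In particular, $\mathcal C_H$ violates (1).*

**Proof.** The first inequality is Lemma 2. Suppose that $C$ has a teaching set whose instances lie in a set $Y$ of size 3. By Lemma 7.3, $\mathcal C_H$ contains a $Y$-cube. One member of this cube agrees with $C$ on $Y$ and hence equals $C$. Moreover, $C\oplus x\in\mathcal C_H$ is possible only for $x\in Y$. So every cube of $\mathcal C_H$ through $C$ lies in this $Y$-cube, and $C$ is a corner, a contradiction. □

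To enlarge the gap, we use the *direct sum* $\mathcal A\uplus\mathcal B=\{A\cup B\mid A\in\mathcal A,\ B\in\mathcal B\}$ of classes over disjoint domains.

**Lemma 12.** *If $\mathcal A$ and $\mathcal B$ are maximum, then $\mathcal A\uplus\mathcal B$ is contained in a maximum class of VC-dimension $d=\mathrm{VCD}(\mathcal A)+\mathrm{VCD}(\mathcal B)$.*

**Proof.** We first show, by a lifting step like the one in [9], that a maximum class $\mathcal C$ of VC-dimension $k\ge1$ contains one of VC-dimension $k-1$ over the same domain. For $k=1$, take a single concept. For $k\ge2$, fix $x$ and take, by induction, a maximum class $\mathcal E\subseteq\mathcal C^x$ of VC-dimension $k-2$. The subclass

$$\mathcal C^x\cup\{E\cup\{x\}\mid E\in\mathcal E\}$$

of $\mathcal C$ has $\Phi_{k-1}(n)$ concepts. If it shatters $Y$, then either $x\notin Y$ and $\mathcal C^x$ shatters $Y$, or $x\in Y$ and $\mathcal E$ shatters $Y\setminus\{x\}$. In both cases $|Y|\le k-1$, as required.

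Let $X_1,X_2$ be the domains of $\mathcal A,\mathcal B$, of sizes $n_1,n_2$. Applying the above repeatedly to $\mathcal A$ and to its complement (Lemma 7.3), we place $\mathcal A$ in a chain $\mathcal A_0\subset\dots\subset\mathcal A_{n_1}=2^{X_1}$, where $\mathcal A_i$ is maximum of VC-dimension $i$. Let the *rank* of $A\subseteq X_1$ be the least $i$ with $A\in\mathcal A_i$. Exactly $\binom{n_1}{i}$ sets have rank $i$. Each $Y_1\subseteq X_1$ has a labeling realized only by sets of rank at least $|Y_1|$, because no $\mathcal A_i$ with $i<|Y_1|$ shatters $Y_1$. Define ranks over $X_2$ in the same way, and put

$$\mathcal M=\{A\cup B\mid A\subseteq X_1,\ B\subseteq X_2,\ \operatorname{rank}(A)+\operatorname{rank}(B)\le d\}.$$

This class contains $\mathcal A\uplus\mathcal B$, and it has $\Phi_d(n_1+n_2)$ members by Vandermonde's identity. If it shatters $Y_1\cup Y_2$ with $Y_i\subseteq X_i$, then combining the two labelings just described gives $|Y_1|+|Y_2|\le d$. So $\mathcal M$ is maximum of VC-dimension $d$. □

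**Theorem 13.** *For every $d\ge1$, there is a maximum class $\mathcal M$ of VC-dimension $d$ with $\mathrm{OCN}(\mathcal M)\ge\lfloor4d/3\rfloor$.*

**Proof.** Write $d=3k+j$ with $0\le j\le2$. Let $\mathcal K$ be the direct sum of $k$ copies of $\mathcal C_H$ and $j$ copies of the power set of one instance. By Lemma 12, $\mathcal K$ lies in a maximum class $\mathcal M$ of VC-dimension $d$. A teaching set in a direct sum restricts to a teaching set in each summand. Hence $\mathrm{TD}_{\min}(\mathcal K)\ge4k+j=\lfloor4d/3\rfloor$, and Lemma 2 applies. □

Theorems 9 and 13 decide the remaining clause in every dimension:

**Corollary 14.** *Equality (1) holds for all maximum classes of VC-dimension $d$ if and only if $d\le2$.*

## 7. Conclusions

Three of the four clauses of the main theorem of [3] follow from two explicit orders, by cardinality and by norm. The fourth holds up to VC-dimension 2 and fails from dimension 3 on, and no additive constant repairs it. The failure is specific to order schemes, since maximum classes do have ordinary compression schemes of size equal to their VC-dimension [2, 5].

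We leave two questions open:

- Is $\mathrm{OCN}$ linear in $\mathrm{VCD}$ on maximum classes? For arbitrary classes it is not, by Lemma 2 and the recent quadratic lower bounds on $\mathrm{TD}_{\min}$; see [16].
- Does every maximum class satisfying (1) meet the hypothesis of Lemma 8?
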